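\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amsfonts,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newcommand{\Ps}{\mathcal P}
\newcommand{\Xs}{\mathcal X}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for\\ Distributionally Robust Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust submodular maximization asks for a solution that remains good when an adversary reweights the observed samples. Staib, Wilder and Jegelka showed that, under high sample variance, $T$ steps of Momentum Frank-Wolfe give a $(1-1/e)$-approximation with additive error $O(T^{-1/3})$. Their proof shows that the robust objective is smooth and then invokes a separate analysis of momentum for smooth functions. We give a short, self-contained proof that needs neither part. By monotonicity, every old gradient still bounds the current optimality gap, and the cost of following old gradients telescopes. For the standard initialization, we obtain the stated bound with the smoothness constant of a \emph{single sample} in place of that of the robust objective, and without its $1/T$ term. We also show by example that a square missing from the printed statement must be restored.
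\end{abstract}

\section{Introduction}

In applications such as influence maximization and facility location, a submodular objective is often known only through samples $f_1,\dots,f_n$. Distributionally robust optimization (DRO) guards against sampling error by maximizing the worst weighted average of the samples, with weights in a $\chi^2$ ball. The main theorem of \citet[Theorem 3.1]{swj} says that, when the sample variance is high, Momentum Frank-Wolfe (MFW) solves the continuous relaxation of this problem with the same approximation ratio and rate as in the non-robust case.

The original proof has four stages. It solves the adversary's problem through the KKT conditions, bounds the Hessian of the optimal value, and transfers this bound to the robust objective by the chain rule. It then appeals to \citet{mhk}, who show that the momentum vector tracks the gradient of a smooth function in mean square.

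Our starting point is that the momentum vector need not track anything. Up to noise, it is an average of old gradients, and each old gradient satisfies the continuous greedy inequality on its own. Toward the optimum, its age costs nothing, because the objective only increases along the run. In the direction of the step, the adversary's movement costs a sum of squared increments of the sample values. Those values increase and are bounded, so the sum is small.

Using this, \textbf{1.}~we prove the theorem from three elementary lemmas and one averaging step. \textbf{2.}~We find that, for the standard initialization, robustness adds nothing to the smoothness constant in the bound. \textbf{3.}~We thereby recover the printed constant, whose original derivation has a gap, and show which corrections to the statement are unavoidable.

\paragraph{Related Work.}
The problem and the theorem are due to \citet{swj}; numbering refers to the arXiv version. The momentum scheme, its stepsizes and the constant $Q$ come from \citet{mhk}. Their tracking argument is also the one presented by \citet[Lemma 4.11]{braun}. \citet{lee} analyze continuous greedy for H\"older-smooth robust objectives through a descent lemma, and our vectors $g_t$ are up-super-gradients in their terminology. We know of no earlier proof of the theorem other than the original.

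Several of our ingredients are known. The formula for the worst-case weights is from \citet[Section 2.1]{dn}. The stability of linear optimization over curved sets is classical and underlies the analysis of Follow the Leader by \citet{huang} and \citet{molinaro}. Inequality~\eqref{eq:leader} is the ``be the leader'' step of \citet{kv}. The continuous greedy recursion is that of \citet{ccpv}, and the tangent at the right endpoint of a step is also used by \citet{ck}. Splitting momentum into signal and noise is standard, see e.g.\ \citet{cm}. Treating old marginal gains as upper bounds recalls lazy greedy~\citep{minoux}. Our contribution is the route through Lemmas~\ref{lem:old} and~\ref{lem:cost}. None of the cited results is assumed in the proofs.

\section{Submodular Functions and Distributional Robustness}

Norms are Euclidean, and inequalities between vectors are coordinatewise.

\subsection{Continuous submodular functions}

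Let $\Xs\subseteq[0,1]^V$ be compact and convex, with $\|v\|^2\le k$ for all $v\in\Xs$. The main example is the convex hull of the indicator vectors of feasible sets of size at most $k$. Let $F_1,\dots,F_n:[0,1]^V\to[0,B]$, with $B>0$, have gradients that are nonnegative, nonincreasing in $x$, and $L_F$-Lipschitz. This includes multilinear extensions of monotone submodular functions, whose partial derivatives are expected marginal gains. The functions are \emph{normalized} if $F_i(0)=0$ for all $i$.

Since the gradients are nonincreasing, the mean value theorem gives
\begin{equation}\label{eq:tangent}
\ip{\nabla F_i(y)}{y-x}\le F_i(y)-F_i(x)\le\ip{\nabla F_i(x)}{y-x}\qquad\text{for }x\le y.
\end{equation}
For arbitrary $x,y$, the coordinatewise maximum satisfies $0\le (x\vee y)-x\le y$, so
\begin{equation}\label{eq:greedy}
F_i(y)-F_i(x)\le F_i(x\vee y)-F_i(x)\le\ip{\nabla F_i(x)}{y}.
\end{equation}

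\subsection{The worst-case distribution}

\begin{definition}
Fix $\rho\ge0$, let $\Delta_n$ be the probability simplex, and write $\vec F=(F_1,\dots,F_n)$. The uncertainty set and the robust objective are
\[
\Ps_{\rho,n}=\{p\in\Delta_n:\tfrac12\|np-\mathbf 1\|^2\le\rho\},\qquad
G(x)=\min_{p\in\Ps_{\rho,n}}\ip{p}{\vec F(x)}.
\]
A vector $z\in[0,B]^n$ with mean $\bar z$ has \emph{high sample variance} if $\frac1n\|z-\bar z\mathbf 1\|^2\ge 2\rho B^2/n$. We say the same of a point $x$ if this holds for $z=\vec F(x)$.
\end{definition}

The function $G$ is nonnegative and monotone. Fix a maximizer $x^*$ of $G$ on $\Xs$ and let $\OPT=G(x^*)$. We need only the following about the adversary. It is proved in Appendix~\ref{app:ball} by completing a square.

\begin{lemma}\label{lem:ball}
Let $z$ have high sample variance and let $z'\in\mathbb R^n$ be arbitrary. If $p$ and $p'$ minimize $\ip{\cdot}{z}$ and $\ip{\cdot}{z'}$ over $\Ps_{\rho,n}$, then
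\[
nBp_i\ge B-z_i\quad\text{for all }i,\qquad\text{and}\qquad \|p-p'\|\le\frac{2}{nB}\|z-z'\|.
\]
\end{lemma}

\section{Algorithmic Analysis}

\paragraph{Frank-Wolfe algorithm.}
For an iterate $x_t$, let $p_t$ minimize $\ip{\cdot}{\vec F(x_t)}$ over $\Ps_{\rho,n}$, and write
\[
z_t=\vec F(x_t),\qquad G_t=G(x_t)=\ip{p_t}{z_t},\qquad g_t=\sum_{i=1}^n p_{t,i}\nabla F_i(x_t).
\]
Thus $g_t$ is the vector that \citet{swj} denote by $\nabla G(x^{(t)})$. For normalized functions all weights tie at $x_0=0$, and we take $p_0=\mathbf 1/n$, as their oracle does. Algorithm~\ref{alg:mfw} receives noisy versions of these vectors. The noise $\xi_t$ has mean zero given the past, and $\E\|\xi_t\|^2\le\sigma^2$.

\begin{algorithm}[ht]
\caption{Momentum Frank-Wolfe}\label{alg:mfw}
\begin{algorithmic}[1]
\STATE $x_0\leftarrow0$; fix $d_0$ (the standard choice is $d_0=0$); put $\gamma_t=4/(t+8)^{2/3}$
\FOR{$t=1,\dots,T$}
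\STATE $d_t\leftarrow(1-\gamma_t)d_{t-1}+\gamma_t(g_{t-1}+\xi_t)$
\STATE choose $v_t\in\Xs$ maximizing $\ip{d_t}{\cdot}$
\STATE $x_t\leftarrow x_{t-1}+v_t/T$
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

The iterates increase, $x_T\in\Xs$, and $\|x_t-x_s\|\le(t-s)\sqrt k/T$ for $s\le t$. In particular $G_t$ is nondecreasing.

\paragraph{The cost of old gradients.}
Define the increment and the \emph{cost} of step $t$ by
\[
\delta_t=z_t-z_{t-1}\ge0,\qquad c_t=\frac{L_Fk}{2T}+\frac{T\|\delta_t\|^2}{nB}.
\]
Any earlier gradient can be used in the continuous greedy inequality at time $t$, provided we pay for the intervening steps.

\begin{lemma}\label{lem:old}
If $0\le s<t\le T$ and $x_t$ has high sample variance, then
\begin{equation}\label{eq:old}
\OPT-G_{t-1}\le T(G_t-G_{t-1})+\ip{g_s}{x^*-v_t}+\sum_{j=s+1}^t(c_j+c_t).
\end{equation}
\end{lemma}

The total cost is bounded independently of $T$.

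\begin{lemma}\label{lem:cost}
If the functions are normalized, or if $x_0$ has high sample variance, then
\[
\sum_{t=1}^Tc_t\le\sqrt k\,\|g_0\|+\tfrac32L_Fk.
\]
\end{lemma}

Averaging \eqref{eq:old} over $s$ with the momentum weights gives the theorem. All three proofs are in Appendix~\ref{app:mfw}.

\begin{theorem}\label{thm:main}
Suppose that $x_1,\dots,x_T$ have high sample variance almost surely, and that either the functions are normalized or $x_0$ also has high sample variance. Then
\[
\E[G(x_T)]\ge(1-1/e)\,\OPT-\frac{2\sqrt{kQ}}{T^{1/3}},\qquad
Q=\max\{9^{2/3}\|g_0-d_0\|^2,\ 16\sigma^2+3L_G^2k\},
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d_0=0$, and $L_G$ is any number with $L_G\ge L_F$;
\item[(b)] $d_0$ is arbitrary, and $L_G$ is a constant with $\|g_t-g_s\|\le L_G\|x_t-x_s\|$ for all $s,t$. One such constant is $L_F+2b^2|V|/B$, where $b=\max_{i,j}\partial_jF_i(0)$.
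\end{enumerate}
\end{theorem}

\paragraph{Comparison with the printed statement.}
\citet{swj} state this bound with a further term $Lk/T\ge 0$ subtracted. Their $L_G$ denotes a Lipschitz constant of $\nabla G$, to which their Corollary~3.1 assigns the value
\begin{equation}\label{eq:printed}
L_F+\frac{2b\sqrt{2\rho|V|}}{n}+\frac{2b\sqrt{|V|}}{B\sqrt n}.
\end{equation}
Case (a) proves their bound with the value \eqref{eq:printed}, and even with $L_F$ alone. Case (b) proves it for every initialization and every valid Lipschitz constant. The example in Appendix~\ref{app:example} shows that two departures from their text are necessary. First, the norm in $Q$ must be squared, as it is in \citet{mhk}. Second, the value \eqref{eq:printed} cannot be combined with an arbitrary $d_0$.

The remaining differences are conventions. The source leaves the stepsizes and $d_0$ unspecified; $\gamma_t$ and $d_0=0$ are the choices of \citet{mhk}. As in Appendix~E of the source, $L_F$ refers to the gradients, and high variance is required along the run. Under uniform sampling, the printed minibatch estimate needs a factor $n$ to be unbiased, and $\sigma^2$ bounds the variance of the unbiased version. When $d_0=0$, this factor does not change the iterates.

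\begin{remark}[Steps with low variance]\label{rem:low}
Normalized functions have zero variance at the origin. So for a fixed normalized instance with $\rho>0$, the high variance hypothesis fails at the first iterates once $T$ is large. This limits the original theorem and Theorem~\ref{thm:main} alike. Our proof tolerates such steps: in case (a), one may drop the hypothesis on $x_1,\dots,x_T$ and subtract $\nu\cdot\OPT$ from the bound, where $\nu$ is the expected fraction of these iterates that violate it.
\end{remark}

\section{Conclusion}

The guarantee for MFW follows from \textbf{1.}~stability of the worst-case weights, \textbf{2.}~a greedy inequality for old gradients, and \textbf{3.}~a telescoping bound on their cost. The argument uses no KKT conditions, Hessian, descent lemma or gradient tracking estimate, and it never differentiates the robust objective.

\appendix

\section{Stability of the worst-case distribution}\label{app:ball}

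\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Put $u=\mathbf 1/n$ and $r=\sqrt{2\rho}/n$, so that $\Ps_{\rho,n}=\{w\in\Delta_n:\|w-u\|\le r\}$. If $r=0$, then $p=p'=u$ and both claims are clear. Otherwise let
\[
\lambda=\|z-\bar z\mathbf 1\|/r,\qquad q=u-(z-\bar z\mathbf 1)/\lambda.
\]
High sample variance says exactly that $\lambda\ge nB$. Hence $q_i\ge 1/n-z_i/(nB)\ge0$. The entries of $q$ sum to one and $\|q-u\|=r$, so $q\in\Ps_{\rho,n}$. For every $w\in\Ps_{\rho,n}$,
\[
\ip{z}{w-q}=\lambda\ip{u-q}{w-q}
=\frac\lambda2\left(r^2-\|w-u\|^2+\|w-q\|^2\right)\ge\frac{nB}2\|w-q\|^2.
\]
Thus $p=q$, which gives the first claim. For the second, take $w=p'$ and use $\ip{z'}{p'-p}\le0$:
\[
\frac{nB}2\|p'-p\|^2\le\ip{z-z'}{p'-p}\le\|z-z'\|\,\|p'-p\|.\qedhere
\]
\end{proof}

\section{Convergence of MFW}\label{app:mfw}

\begin{proof}[Proof of Lemma~\ref{lem:old}]
Since $G_s\le G_{t-1}$ and $\OPT\le\ip{p_s}{\vec F(x^*)}$, inequality \eqref{eq:greedy} gives
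\begin{equation}\label{eq:gap}
\OPT-G_{t-1}\le\OPT-G_s\le\ip{p_s}{\vec F(x^*)-z_s}\le\ip{g_s}{x^*}.
\end{equation}
It remains to bound $\ip{g_s}{v_t}$. Since $G_{t-1}\le\ip{p_t}{z_{t-1}}$, we have
\begin{equation}\label{eq:leader}
\ip{p_t}{\delta_t}\le G_t-G_{t-1}.
\end{equation}
By \eqref{eq:tangent}, $\ip{\nabla F_i(x_t)}{v_t}\le T\delta_{t,i}$. Replacing $x_t$ by $x_s$ changes the left side by at most $(t-s)L_Fk/T$. Averaging over $i$ with weights $p_s$ and using \eqref{eq:leader}, we get
\[
\ip{g_s}{v_t}\le T(G_t-G_{t-1})+T\ip{p_s-p_t}{\delta_t}+(t-s)\frac{L_Fk}{T}.
\]
Finally, Lemma~\ref{lem:ball} with $z=z_t$ and $z'=z_s$ gives
\[
\ip{p_s-p_t}{\delta_t}\le\frac2{nB}\sum_{j=s+1}^t\|\delta_j\|\,\|\delta_t\|
\le\frac1{nB}\sum_{j=s+1}^t\left(\|\delta_j\|^2+\|\delta_t\|^2\right).
\]
Together with \eqref{eq:gap}, the last two displays prove \eqref{eq:old}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
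We have $B-F_i(0)\le nBp_{0,i}$, either because $p_0=\mathbf 1/n$ or by Lemma~\ref{lem:ball}. Apply \eqref{eq:tangent} first to the pair $x_{t-1}\le x_t$, noting that $\nabla F_i(x_{t-1})\le\nabla F_i(0)$, and then to the pair $0\le v_t$:
\begin{align*}
T\delta_{t,i}\le\ip{\nabla F_i(0)}{v_t}&\le\ip{\nabla F_i(v_t)}{v_t}+L_Fk\\
&\le F_i(v_t)-F_i(0)+L_Fk\le nBp_{0,i}+L_Fk.
\end{align*}
Multiply by $\delta_{t,i}/(nB)\ge0$ and sum over $t$ and $i$. Since $\sum_t\delta_t=z_T-z_0\le B\mathbf 1$,
\[
\sum_{t=1}^T\frac{T\|\delta_t\|^2}{nB}\le\ip{p_0}{z_T-z_0}+L_Fk\le\ip{g_0}{x_T}+L_Fk\le\sqrt k\,\|g_0\|+L_Fk.
\]
The remaining part of $\sum_tc_t$ is $L_Fk/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The stepsizes decrease from $\gamma_0=1$, and subadditivity of $y\mapsto y^{2/3}$ gives
\begin{equation}\label{eq:steps}
1/\gamma_t\le1+1/\gamma_{t-1},\qquad 1/\gamma_T\le1+T^{2/3}/4.
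\end{equation}
Put $\theta=1-\gamma_T$. We keep $d_0$ in the formulas so that they also serve for case (b).

\emph{Signal and noise.} Starting from $m_0=g_0$ and $N_0=0$, let
\[
m_t=(1-\gamma_t)m_{t-1}+\gamma_tg_{t-1},\qquad N_t=(1-\gamma_t)N_{t-1}+\gamma_t\xi_t.
\]
Then $d_t=m_t+N_t+a_t(d_0-g_0)$, where $0\le a_t=\prod_{l=1}^t(1-\gamma_l)\le\theta^t$. The noise satisfies $\E N_t=0$ and $\E\|N_t\|^2\le\gamma_t\sigma^2$. Indeed, the cross term has mean zero and $(1-\gamma_t)\gamma_{t-1}\le\gamma_t$ by \eqref{eq:steps}, so inductively
\[
\E\|N_t\|^2\le(1-\gamma_t)^2\gamma_{t-1}\sigma^2+\gamma_t^2\sigma^2\le\gamma_t\sigma^2.
\]

\emph{Averaging.} The signal $m_t$ is a convex combination of $g_0,\dots,g_{t-1}$. For $1\le j\le t$, the indices $s<j$ have total weight $\prod_{l=j+1}^t(1-\gamma_l)\le\theta^{t-j}$. Average \eqref{eq:old} over $s$ with these weights. The choice of $v_t$ gives $\ip{m_t}{x^*-v_t}\le\ip{d_t-m_t}{v_t-x^*}$, so
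\begin{equation}\label{eq:rec}
\OPT-G_{t-1}\le T(G_t-G_{t-1})+\varepsilon_t,
\end{equation}
where
\[
\varepsilon_t=\left(\sqrt k\,\|N_t\|-\ip{N_t}{x^*}\right)+2\theta^t\sqrt k\,\|d_0-g_0\|+\sum_{j=1}^t\theta^{t-j}(c_j+c_t)\ \ge\ 0.
\]
Equivalently, $\OPT-G_t\le(1-1/T)(\OPT-G_{t-1})+\varepsilon_t/T$. Iterating and using $G_0\ge0$ yields
\begin{equation}\label{eq:final}
G_T\ge(1-1/e)\,\OPT-\frac1T\sum_{t=1}^T\varepsilon_t.
\end{equation}
We have $\sum_{t=1}^T\sqrt{\gamma_t}\le\int_0^T2y^{-1/3}\,dy=3T^{2/3}$ and $\sum_{l\ge0}\theta^l=1/\gamma_T$. By \eqref{eq:steps}, therefore,
\begin{equation}\label{eq:total}
\frac1{T^{2/3}}\,\E\sum_{t=1}^T\varepsilon_t\le3\sigma\sqrt k+\frac12\sqrt k\,\|d_0-g_0\|+\left(\frac12+\frac2{T^{2/3}}\right)\E\sum_{t=1}^Tc_t.
\end{equation}

\emph{Constants.} Let $R=\sqrt{kQ}$. By \eqref{eq:final}, it suffices to bound \eqref{eq:total} by $2R$. The definition of $Q$ gives
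\[
\sigma\sqrt k\le R/4,\qquad\sqrt k\,\|d_0-g_0\|\le R/2,\qquad L_Gk\le R/\sqrt3.
\]
So the first two terms of \eqref{eq:total} sum to at most $R$. Since $d_0=0$ and $L_F\le L_G$, Lemma~\ref{lem:cost} gives $\sum_tc_t\le3R/2$. If $T\ge64$, the third term is at most $\frac58\cdot\frac32R<R$, as required. If $T<64$, the theorem follows directly from \eqref{eq:gap}:
\[
\OPT-G_T\le\OPT-G_0\le\sqrt k\,\|g_0\|\le R/2\le2R/T^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:tangent} and \eqref{eq:leader}, $\ip{g_t}{v_t}\le T(G_t-G_{t-1})$, while $\ip{g_s-g_t}{v_t}\le(t-s)L_Gk/T$. With \eqref{eq:gap}, this proves \eqref{eq:old} with every cost replaced by $L_Gk/(2T)$. Hence \eqref{eq:final} and \eqref{eq:total} hold for these costs. The first two terms of \eqref{eq:total} again sum to at most $R$, and the third is at most $\frac52\cdot\frac12L_Gk\le R$.

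For the explicit constant, the Jacobian $J$ of $\vec F$ has entries in $[0,b]$, so its operator norm is at most $\beta=b\sqrt{n|V|}$. Thus $\|z_t-z_s\|\le\beta\|x_t-x_s\|$. For $s<t$, Lemma~\ref{lem:ball} gives
\[
\|g_t-g_s\|\le\|(J(x_t)-J(x_s))^\top p_s\|+\|J(x_t)^\top(p_t-p_s)\|
\le\left(L_F+\frac{2\beta^2}{nB}\right)\|x_t-x_s\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:low}]
In case (a), the variance at $x_t$, for $t\ge1$, was used only to obtain \eqref{eq:rec} at that same $t$. Since $0\le G_{t-1}\le G_t$, inequality \eqref{eq:rec} always holds with $\varepsilon_t+\OPT$ in place of $\varepsilon_t$. Using this at each step with low variance adds $\nu\cdot\OPT$ to the expected error in \eqref{eq:final}.
\end{proof}

\section{The constants in the printed statement}\label{app:example}

This appendix is not needed for the proof. It justifies the comparison made after Theorem~\ref{thm:main}.

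\paragraph{An example.}
Let $n$ be a multiple of $4$. Take $V=\{1,2\}$, $\Xs=\mathrm{conv}\{0,e_1,e_2\}$, $k=T=1$, $B=n$ and $\rho=3n/32$. Use exact gradients, so $\sigma=0$. A quarter of the samples are $F_i(x)=B\ip{e_1}{x}$ and the others are $F_i(x)=B\ip{e_2}{x}/4$. Then $L_F=0$, $b=B$ and $g_0=(B/4,\,3B/16)$.

For both $d_0=0$ and $d_0=g_0$, the algorithm returns $e_1$. The sample variance there is $3B^2/16=2\rho B^2/n$, so the variance and normalization hypotheses of Theorem~\ref{thm:main} hold. In the notation of Appendix~\ref{app:ball}, Cauchy--Schwarz gives $G(x)\ge\bar z-r\|z-\bar z\mathbf 1\|$ for $z=\vec F(x)$, and $q$ attains equality under high variance. Hence
\[
G(e_1)=\frac B4-\frac{3B}{16}=\frac B{16},\qquad G(e_2)\ge\frac{3B}{16}-\frac{3B}{64}=\frac{9B}{64},
\]
and so $(1-1/e)\,\OPT-G(e_1)>n/40$.

On the other hand, the value \eqref{eq:printed} is $O(\sqrt n)$, and the source's $L=2\sqrt{2\rho}/n^{3/2}+2/(Bn)$ is $O(1/n)$. If $d_0=0$ and the norm in $Q$ is not squared, then $Q=O(n)$. If $d_0=g_0$, then $Q=O(n)$ with or without the square. In both situations the printed error term is $O(\sqrt n)$, so the printed inequality fails for large $n$.

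One could exclude the example by demanding high variance at $x_0$ as well. For normalized functions this forces $\rho=0$, and then case (b) applies with every $L_G\ge L_F$, including \eqref{eq:printed}.

\paragraph{The original Lipschitz estimates.}
In deriving \eqref{eq:printed}, Appendix~E of \citet{swj} bounds the change in the worst-case weights by $L\|x-x'\|$, where their Lemma~3.2 provides $L\|\vec F(x)-\vec F(x')\|$. Case (a) avoids this step.

Outside the theorem, they also quote the estimate $L_F\le b\sqrt k$ for multilinear extensions, which we neither use nor claim. Lemma~4 of \citet{mhk} concerns each coordinate of the gradient separately. For $f(S)=\min\{|S|,1\}$, we have $b=1$ while the Hessian at $0$ has norm $|V|-1$. A dimension-free substitute is available. Case (a) uses $L_F$ only through
\[
\ip{\nabla F_i(x)-\nabla F_i(x+\alpha y)}{v}\le\alpha L_Fk\qquad(y,v\in\Xs,\ \alpha\ge0).
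\]
The second partial derivatives of a multilinear extension lie in $[-b,0]$. So when $\|v\|_1\le k$ on $\Xs$, the left side is at most $\alpha bk^2$, and case (a) also holds with $bk$ in place of $L_F$.

\end{document}
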